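# Complexity limits for two-stage stochastic facility location in the infinity norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alzalg and Tamsaouete gave interior-point decomposition algorithms for stochastic programs over the infinity norm cone and tested them on stochastic uniform (Chebyshev) facility location. We prove two limits on improving their results for this problem.

First, we put a price on the second-stage move, which is free in their model, and find a threshold in the number of random facilities per scenario. With at most three, the problem is dual to a minimum-cost flow, and it is solvable in almost linear time for polynomially bounded integer data. With four, it encodes every bounded linear program in linear size, when inputs are stored sparsely. This holds with unit weights, equiprobable scenarios, integer coordinates in $[-6,6]$ and any price in $(0,4)$.

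Second, their short-step bound $\mathcal O(\sqrt{Kn}\ln(\mu^0/\epsilon))$ is optimal up to a constant factor among methods that move by line segments of any length inside a fixed neighborhood of their central path. The example is a weighted problem with $K+1$ facilities in $\mathbb R^n$ and no relocation. It exists when $Kn$ is large and $\ln(\mu^0/\epsilon)$ lies between a constant and a constant multiple of $\min\{K,n\}/\ln(Kn)$.

**Keywords:** Infinity norm optimization, Stochastic programming, Facility location, Interior-point methods, Lower bounds

**AMS Subject classification:** 90B85, 90C15, 90C51, 90C60

## 1. Introduction

This paper asks how far the complexity results of Alzalg and Tamsaouete [2] can be improved on their own application, the two-stage stochastic uniform facility location problem with $K$ scenarios:

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ \Phi(x)&\triangleq\sum_{i=1}^f\xi_i\|x-a_i\|+\sum_{k=1}^K\rho^{(k)}(x),\\
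\text{where}\quad\rho^{(k)}(x)&\triangleq\min_{y\in\mathbb R^n}\Big\{\gamma^{(k)}\|y-x\|+\sum_{j=1}^r\zeta_j^{(k)}\|y-b_j^{(k)}\|\Big\}.
\end{aligned}\tag{1}
$$

Here and below, $\|\cdot\|$ is the infinity norm. A new facility is placed at $x$ among $f$ fixed facilities $a_i$. Once the $r$ random facilities $b_j^{(k)}$ are revealed, it may be moved to $y$. The weights are nonnegative and include the scenario probabilities.

In [2, Example 1] the move is free, that is, $\gamma^{(k)}=0$. The recourse functions $\rho^{(k)}$ are then constant and the two stages separate. We allow a price so that the stages interact.

We call an instance *unweighted with price $\gamma$* if $\xi_i=1$, $\zeta_j^{(k)}=1/K$ and $\gamma^{(k)}=\gamma/K$. Facilities are stored as lists of nonzero coordinates. The *size* $S$ of an instance is $n+f+Kr$ plus the total length of these lists.

Each distance in (1) is modeled by the infinity norm cone

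$$\mathcal I^{n+1}\triangleq\{(u;y)\in\mathbb R\times\mathbb R^n:u\ge\|y\|\},$$

to which [2] assigns the rank $2n$. Let $N$ be the total rank of the cones in a problem. Extending the decomposition approach of Zhao [20], the short-step algorithm of [2] lowers the barrier parameter from $\mu^0$ to $\epsilon$ in $\mathcal O(\sqrt N\ln(\mu^0/\epsilon))$ iterations. One may hope to do better by exploiting the combinatorial structure of (1), or by following the central path with longer steps.

Earlier work supports both hopes. Hatzl and Karrenbauer [9] reduced the one-stage problem to minimum-cost flow and proved that it has a half-integral solution. For Euclidean distances, Cohen et al. [5] showed that the central path of the one-stage problem is almost straight, and followed it with logarithmically many long steps.

Obstacles are known for other problems. Itai [13] and Ding, Kyng and Zhang [7] reduced linear programming to two-commodity flow. Průša and Werner [18] reduced it to several linear relaxations, including that of discrete facility location. Hirai [11], extending work of Karzanov, found unbounded denominators in the location problems dual to multiflows on arbitrary networks. The network in (1) is only a tree of depth two.

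For path-following, Deza, Nematollahi and Terlaky [6] (see also [16]) built linear programs with $N$ inequalities whose central paths make $\sqrt N/\operatorname{polylog}N$ turns. Mut and Terlaky [15] forced a predictor-corrector method to take $N^{1/2-\alpha}$ iterations, for any $\alpha>0$, to lower the barrier parameter by a constant factor. To our knowledge, these are the best published lower bounds on the factor $\sqrt N$ when steps may have any length. The exponential bounds of Allamigeon et al. [1] use an enormous ratio $\mu^0/\epsilon$ and do not address this factor.

We will see that the first hope is fulfilled for $r\le3$, where (1) is still a flow problem (Theorem 1). For $r=4$, unweighted instances already encode all bounded linear programs (Theorem 2). So does the free-relocation model of [2], if one asks for the optimal solution with the least expected movement (Corollary 2). We will also see that the second hope fails even without relocation. In the parameter range of Theorem 3, following the central path of [2] in a fixed neighborhood takes $\Omega(\sqrt N\ln(\mu^0/\epsilon))$ line segments. This removes the losses in [6, 15, 16].

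The paper is organized as follows. Section 2 computes the recourse function. Sections 3 and 4 treat three and four random facilities. Section 5 states the lower bound for path-following algorithms, and Section 6 concludes. The lower bound is proved in Appendix A.

## 2. The structure of the recourse function

In this section, we study one scenario and drop the index $k$. We write $b_0\triangleq x$, $\zeta_0\triangleq\gamma$ and $d_{ij}\triangleq\|b_i-b_j\|$. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$. The first lemma is the classical hyperconvexity of the infinity norm [3], which also underlies [9].

**Lemma 1.** *We have*

$$\rho(x)=\min\Big\{\sum_{j=0}^r\zeta_jv_j:\ v\ge0,\ \ v_i+v_j\ge d_{ij}\text{ for all }i<j\Big\}.\tag{2}$$

*For each feasible $v$, some point $y$ satisfies $\|y-b_j\|\le v_j$ for all $j$.*

**Proof** For any $y$, the numbers $v_j=\|y-b_j\|$ are feasible. Conversely, let $v$ be feasible and fix a coordinate $l$. The intervals $[b_{jl}-v_j,b_{jl}+v_j]$ meet pairwise, so they have a common point $y_l$. □

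With three random facilities, the recourse function is a sum of maxima of single distances.

**Lemma 2.** *Let $r=3$. There are $\alpha_1,\alpha_2,\alpha_3,\Theta\ge0$ such that, up to a term independent of $x$,*

$$\rho(x)=\sum_{j=1}^3\alpha_jd_{0j}+\Theta\max\{d_{01}+d_{23},\ d_{02}+d_{13},\ d_{03}+d_{12}\}.\tag{3}$$

*These numbers are computed from the weights in $\mathcal O(1)$ operations. They are half-integers if the weights are integers.*

**Proof** If some $\zeta_i$ is at least the sum of the other three weights, then $y=b_i$ is optimal by the triangle inequality. In that case (3) holds with $\Theta=0$.

Otherwise, the condition $v\ge0$ can be dropped from (2). Indeed, if $v$ satisfies the remaining constraints and $v_i<0$, then $v_j\ge d_{ij}+|v_i|$ for $j\ne i$. Hence $\sum_j\zeta_jv_j\ge\sum_j\zeta_jd_{ij}\ge\rho(x)$. By duality,

$$\rho(x)=\max\Big\{\sum_{i<j}z_{ij}d_{ij}:\ z_{ij}=z_{ji}\ge0,\ \ \sum_{j\ne i}z_{ij}=\zeta_i\text{ for all }i\Big\}.$$

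For $\{i,j,k,l\}=\{0,1,2,3\}$, the equations give $z_{ij}-z_{kl}=\frac12(\zeta_i+\zeta_j-\zeta_k-\zeta_l)$. Let $\bar z_{ij}$ be the positive part of this number. Every feasible $z$ is then $\bar z$ plus a nonnegative combination of the three perfect matchings on $\{0,1,2,3\}$, with coefficients summing to $\Theta\triangleq\zeta_0-\sum_j\bar z_{0j}$.

A feasible $z$ exists, and each matching covers each index once. Therefore all such combinations are feasible. The best one puts all of $\Theta$ on a longest matching, which gives (3) with $\alpha_j=\bar z_{0j}$. □

With four random facilities, the recourse function can compare two *sums* of distances.

**Definition 1.** A *literal* is a function $\lambda(x)=g^{\mathsf T}x$ with $g=\pm e_l$ and $l\ge3$. An *elementary equation* is an equation $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ between literals $\lambda_j=g_j^{\mathsf T}x$. Literals may repeat, but none may be the negative of another. The *scenario* of this equation consists of the facilities

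$$b_1=-6g_1+4e_1,\quad b_2=-6g_2-4e_1,\quad b_3=-6g_3+4e_2,\quad b_4=-6g_4-4e_2.$$

**Lemma 3.** *Take the scenario of an elementary equation, with $\zeta_1=\dots=\zeta_4=1$ and $0<\gamma<4$. Let $\hat\gamma\triangleq\min\{\gamma,4-\gamma\}$. Then, for all $x$,*

$$\rho(x)\ge16+2\gamma+\frac\gamma4\sum_{j=1}^4\lambda_j+\frac{\hat\gamma}4\,|\lambda_1+\lambda_2-\lambda_3-\lambda_4|,\tag{4}$$

*with equality when $\|x\|\le1$.*

**Proof** No two literals are opposite, so $d_{12}=d_{34}=8$ and $d_{13},d_{14},d_{23},d_{24}\le6$. Put $\Delta\triangleq d_{01}+d_{02}$ and $\Delta'\triangleq d_{03}+d_{04}$.

Let $\alpha,\alpha'$ be the numbers $(\gamma\pm\hat\gamma)/4$ in either order. They lie in $[0,1]$ and sum to $\gamma/2$. The objective in (2) equals

$$\alpha(2v_0+v_1+v_2)+(1-\alpha)(v_1+v_2)+\alpha'(2v_0+v_3+v_4)+(1-\alpha')(v_3+v_4).$$

Consequently,

$$\rho(x)\ge\alpha\Delta+\alpha'\Delta'+16-4\gamma.\tag{5}$$

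Since $d_{0j}\ge6+\lambda_j$, the better of the two orders gives (4).

Now let $\|x\|\le1$, so that $d_{0j}=6+\lambda_j\in[5,7]$. By symmetry, assume that $\Delta\ge\Delta'$. We give a feasible $v$ that attains (5).

If $\gamma\le2$, take

$$v_0=\tfrac12\Delta-4,\qquad v_{1,2}=4\pm\tfrac12(d_{01}-d_{02}),\qquad v_{3,4}=4\pm\tfrac12(d_{03}-d_{04}).$$

Then $v_0\ge1$ and $v_1+v_2=v_3+v_4=8$. For $j\ge1$ we have $v_j\ge3$ and $v_0+v_j\ge d_{0j}$. The cost is $\frac\gamma2\Delta+16-4\gamma$, which is (5) with $(\alpha,\alpha')=(\gamma/2,0)$.

If $\gamma\ge2$, take $v_0=\frac12\Delta'-4$ and $v_j=d_{0j}-v_0$ for $j\ge1$. Then $v\ge0$ and $v_1+v_2\ge v_3+v_4=8$. Also $v_1+v_3=8+d_{01}-d_{04}\ge6$, and the other three mixed pairs are alike. The cost is $\Delta+\frac{\gamma-2}2\Delta'+16-4\gamma$, which is (5) with $(\alpha,\alpha')=(1,\frac{\gamma-2}2)$. □

## 3. The problem with three random facilities

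In this section, we extend the one-stage result of [9] to two stages. We use [4, Theorem 1.1]: on a graph with $m$ arcs and polynomially bounded integer data, an exact minimum-cost flow can be found deterministically in time $m^{1+o(1)}$.

**Theorem 1.** *Suppose that all facilities have integer coordinates. Suppose also that $r\le3$, or that every scenario has $\gamma^{(k)}=0$ or $\gamma^{(k)}\ge\sum_j\zeta_j^{(k)}$. Then (1) has an optimal solution $x\in\frac12\mathbb Z^n$. If the weights are also integers and all data are polynomially bounded in $S$, such a solution can be found deterministically in time $S^{1+o(1)}$.*

**Proof** If $\gamma^{(k)}=0$, then $\rho^{(k)}$ is constant. If $\gamma^{(k)}\ge\sum_j\zeta_j^{(k)}$, then $y=x$ is optimal. In the remaining cases we apply Lemma 2, adding facilities of weight zero if $r<3$. Up to a constant, we obtain

$$\Phi(x)=\sum_q\omega_q\max_{j\in J_q}\big(\|x-p_j\|+c_j\big).$$

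Here $\omega_q\ge0$, the $c_j$ are integers, and each facility occurs at most twice among the $p_j$.

Build a balanced binary tree of intervals on $\{1,\dots,n\}$. Give each tree interval $I$ a variable $m_I$. Require $m_{\{l\}}\ge\pm x_l$, and $m_I\ge m_{I'}$ for each child $I'$ of $I$. If $p_j$ has $s$ nonzero coordinates, its zero coordinates form a union of $\mathcal O((s+1)\log 2n)$ tree intervals. For $j\in J_q$, require $u_q\ge m_I+c_j$ for these intervals, and $u_q\ge\pm(x_l-p_{jl})+c_j$ for the nonzero coordinates. Minimizing $\sum_q\omega_qu_q$ under these $\mathcal O(S\log S)$ constraints is equivalent to (1).

Each constraint has the form $v-v'\ge c$, where $c$ is an integer and $v,v'$ are variables or their negatives. We use the standard doubling of such systems [12]. Give each variable $v$ two independent potentials $\pi(v)$ and $\pi(-v)$. Replace the constraint by

$$\pi(v)-\pi(v')\ge c,\qquad\pi(-v')-\pi(-v)\ge c,$$

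and replace $u_q$ in the objective by $\frac12(\pi(u_q)-\pi(-u_q))$. The substitutions $\pi(\pm v)=\pm v$ and $v=\frac12(\pi(v)-\pi(-v))$ preserve feasibility and cost. The new program is the dual of an uncapacitated minimum-cost flow problem with integer costs. It therefore has an integer optimal solution, which gives a half-integral $x$.

For integer weights, multiplying the objective by four makes the demands integral. Capacities above the total demand do not change the optimal value, so [4] finds an optimal flow. Integer optimal potentials are given by distances in the residual graph from an added source joined to every node. To find them, send one unit from this source to every node at minimum cost. Every node is reached along arcs with positive flow, and these arcs are tight for the distances, so one graph search finishes the computation. □

## 4. The problem with four random facilities

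In this section, we encode the polytope

$$\mathcal P\triangleq\{z\in[-1,1]^m:Az=c\},$$

where $A$ and $c$ have integer entries of absolute value at most $U$. Let $B$ be $m$ plus the total number of binary digits in their nonzero entries. A linear program with given bounds on its variables reduces to feasibility problems of this form by slack variables, scaling and binary search on the objective (see [7]).

**Theorem 2.** *Let $0<\gamma<4$. From $(A,c)$ one can construct, in $\mathcal O(B)$ operations, an unweighted instance of (1) with price $\gamma$, size $\mathcal O(B)$ and $f=r=4$. Each facility has at most two nonzero coordinates, which are integers in $[-6,6]$ and do not depend on $\gamma$. For a specified subvector $z$ of $x$, the following hold.*

1. *We have $\min\Phi\ge22+2\gamma$, with equality if and only if $\mathcal P\ne\varnothing$.*
2. *If $\mathcal P\ne\varnothing$, then $x\mapsto z$ maps the optimal set bijectively onto $\mathcal P$.*
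3. *If $\Phi(x)\le22+2\gamma+\varepsilon$, then the point $\hat z$ obtained by clipping $z$ to $[-1,1]^m$ satisfies $\|A\hat z-c\|=\mathcal O(UB^2\varepsilon/\hat\gamma)$.*

The proof needs two intermediate lemmas. The first uses the fixed facilities to confine $x$ to the box

$$\mathcal B\triangleq\{x\in[-1,1]^n:x_1=x_2=0,\ x_3=1\}.$$

**Lemma 4.** *Let $a_{1,2}=\pm e_1$, $a_{3,4}=3e_3\pm2e_2$ and $\Pi(x)\triangleq\sum_{i=1}^4\|x-a_i\|-6$. Then $\Pi=0$ on $\mathcal B$, and $\Pi(x)\ge\operatorname{dist}(x,\mathcal B)$ for all $x$.*

**Proof** On $\mathcal B$ the four distances are $1,1,2,2$. For any $x$ and any $l\ne1$,

$$
\begin{aligned}
\|x-a_1\|+\|x-a_2\|-2&\ge\max\{0,\ |x_1|+|x_l|-1\},\\
\|x-a_3\|+\|x-a_4\|-4&\ge\max\{0,\ |x_2|+1-x_3\}.
\end{aligned}
$$

Hence $|x_l|\le1+\Pi(x)$ and $x_3\ge1-\Pi(x)$. Adding the two inequalities with $l=3$ gives $|x_1|+|x_2|\le\Pi(x)$. □

The second lemma rewrites $Az=c$ with elementary equations. Expanding coefficients in binary goes back to [13], and pairing terms through their averages is used in [14].

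**Lemma 5.** *In $\mathcal O(B)$ operations one can construct $\mathcal O(B)$ elementary equations in $x\in\mathbb R^n$, where $n=\mathcal O(B)$ and $z=(x_6,\dots,x_{m+5})$, with the following properties.*

1. *The map $x\mapsto z$ is a bijection from their solutions in $\mathcal B$ onto $\mathcal P$.*
2. *For all $x$, we have $\|Az-x_3c\|\le UB\operatorname{Res}(x)$, where $\operatorname{Res}(x)$ is the sum of the absolute residuals of the equations.*

**Proof** Begin with $x_4+x_4=x_5+x_5$ and $x_4+x_4=(-x_5)+(-x_5)$. They force $x_4=x_5=0$, and their absolute residuals sum to at least $4|x_4|$.

Take a nonzero row of $Az-x_3c$. By expanding its coefficients in binary, write it as a sum of $T$ terms $2^i\lambda$ with $\lambda$ a literal. We call $i$ the level of the term. While more than one term remains, let $i$ be the lowest occupied level, introduce a new variable $x'$, and proceed as follows.

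- If level $i$ contains two terms $2^i\lambda$ and $2^i\lambda'$, replace them by $2^{i+1}x'$ and impose $\lambda+\lambda'=x'+x'$.
- If it contains only $2^i\lambda$, replace that term by $2^{i+1}x'$ and impose $\lambda+x_4=x'+x'$.

When a single term $2^I\lambda$ remains, impose $\lambda+\lambda=x_4+x_4$.

Terms on one level always involve different variables, so all these equations are elementary. The second operation occurs at most once per level. Above the highest initial level, the number of terms is halved at each level, rounding up. Thus $2^I\le2UT\le2UB$, and the number of equations is linear in the binary length of the row.

An operation on level $i$ changes the sum of the terms by at most $2^i$ times its absolute residual, plus $2^i|x_4|$ for the second operation. The last term has absolute value at most $2^{I-1}$ times the last absolute residual, plus $2^I|x_4|$. The coefficients of $|x_4|$ sum to at most $2^{I+1}$. So the row has absolute value at most $2^{I-1}\operatorname{Res}(x)$, which proves item 2.

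In particular, every solution in $\mathcal B$ has $z\in\mathcal P$. Conversely, let $z\in\mathcal P$. Each new variable is determined as an average of two numbers in $[-1,1]$. The operations preserve the sum of the terms, which is zero, so the last equation of each row holds. This proves item 1. □

**Proof of Theorem 2.** Take the fixed facilities of Lemma 4. For each equation of Lemma 5, take its scenario and the scenario of the equation with all four literals negated. The linear terms in (4) cancel within each pair. Averaging over the $K$ scenarios gives

$$\Phi(x)\ge22+2\gamma+\Pi(x)+\frac{\hat\gamma}{2K}\operatorname{Res}(x),$$

with equality on $\mathcal B$. Since $\Phi$ attains its minimum, items 1 and 2 follow from Lemmas 4 and 5.

In item 3, we have $\operatorname{dist}(x,\mathcal B)\le\varepsilon$ and $\operatorname{Res}(x)\le2K\varepsilon/\hat\gamma$. Replacing $(z,x_3)$ by $(\hat z,1)$ changes each row by at most $UB\varepsilon$. Therefore $\|A\hat z-c\|\le UB(2K/\hat\gamma+1)\varepsilon$, and $K=\mathcal O(B)$. □

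Item 3 shows at once that a faster high-accuracy algorithm for (1), of any kind, carries over to linear programming.

**Corollary 1.** *Fix $\gamma\in(0,4)$ and $p\ge1$. Suppose that unweighted instances with price $\gamma$ and $f=r=4$ can be solved to additive error $\varepsilon$ in time $S^p\operatorname{polylog}(S/\varepsilon)$. Then, whenever $\mathcal P\neq\varnothing$, a point $z\in[-1,1]^m$ with $\|Az-c\|\le\varepsilon$ can be found in time $B^p\operatorname{polylog}(BU/\varepsilon)$.*

By Theorem 1, the remaining prices $\gamma=0$ and $\gamma\ge4$ give flow problems. At $\gamma=0$, however, the hardness returns if unnecessary movement is to be avoided.

**Corollary 2.** *Take the instance of Theorem 2 with $\gamma=0$. Among its optimal solutions $(x,y^{(1)},\dots,y^{(K)})$, minimize the expected movement $\frac1K\sum_k\|y^{(k)}-x\|$. The minimum is at least $2$, with equality if and only if $\mathcal P\ne\varnothing$. In that case, $x\mapsto z$ maps the minimizing first-stage locations bijectively onto $\mathcal P$.*

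**Proof** By Lemma 4, the optimal first-stage locations form $\mathcal B$. Fix $x\in\mathcal B$ and a scenario. Every $y$ satisfies $\sum_{j=1}^4\|y-b_j\|\ge d_{12}+d_{34}=16$. The optimal point for price $1$ given by Lemma 1 and the proof of Lemma 3 attains this value. It is therefore a closest point to $x$ among the points that are optimal for price $0$. So the least expected movement from $x$ is $\Phi(x)-22$, with $\Phi$ evaluated at price $1$. Now apply Theorem 2. □

**Example 1 (Exponentially small quantities).** Apply Theorem 2 to $2^sz=1$. The instance has $K=\mathcal O(s)$ scenarios, and its unique optimal location has a coordinate equal to $2^{-s}$. So the half-integrality of Theorem 1 gives way to denominators $2^{\Omega(K)}$.

Next apply it to the system $z_1=2^sz_2$, $z_2=0$. The unique optimum has $z=0$. The point $z=(1,2^{-s})$ extends to a location in $\mathcal B$ with $\operatorname{Res}(x)=2^{1-s}$. This location is at distance at least $1$ from the optimum, although its cost is within $2^{-s}$ of the optimal cost.

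Table 1: Comparing three and four random facilities in unweighted instances with integer coordinates in $[-6,6]$ and a fixed rational price in $(0,4)$.

| Feature | $r\le3$ | $r=4$ |
|---|---|---|
| Denominator needed in an optimal location | at most $2$ | can be $2^{\Omega(K)}$ |
| Complexity | $S^{1+o(1)}$ | as hard as bounded linear programming |

## 5. Path-following algorithms and their complexity

In this section, we consider the problem

$$\min_{x\in\mathbb R^n}\ \sum_{k=0}^K\xi_k\|x-a_k\|,\qquad\xi_k>0.\tag{6}$$

It is the first stage of the location model in [2]. It is also a $K$-scenario instance of the general problem [2, (1)], with first-stage variable $(u_0;x-a_0)\in\mathcal I^{n+1}$ and second-stage variables $(u_k;x-a_k)\in\mathcal I^{n+1}$. Its total rank is $N=2n(K+1)$.

For $0\le\tau\le n-1$, define the convex barrier

$$\ell_\tau(u;y)\triangleq-\sum_{l=1}^n\ln(u^2-y_l^2)+\tau\ln u.$$

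The barrier of [2] is $\ell_0$. The barrier $\ell_{n-1}$ has the optimal parameter $n+1$ [8, 10]. The composite barrier function and its neighborhoods are

$$
\begin{aligned}
\eta(x,\mu)&\triangleq\sum_{k=0}^K\ \min_{u>\|x-a_k\|}\{\xi_ku+\mu\,\ell_\tau(u;x-a_k)\},\\
\mathcal N_\beta(\mu)&\triangleq\{x:\eta(x,\mu)\le\min\eta(\cdot,\mu)+\beta\mu\}.
\end{aligned}
$$

As in [1], we count the pieces of a curve that stays near the central path, however the curve is computed.

**Definition 2.** A *$\beta$-trajectory from $\mu^0$ to $\epsilon$* is a continuous map $s\mapsto(x(s),\mu(s))$ on $[0,1]$ with $\mu(0)\ge\mu^0$, $\mu(1)\le\epsilon$, and with $\mu(s)>0$ and $x(s)\in\mathcal N_\beta(\mu(s))$ for all $s$. It has *$M$ steps of degree $d$* if $[0,1]$ splits into $M$ intervals on each of which $x$ is a polynomial curve of degree at most $d$, composed with a continuous nondecreasing function of $s$.

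The short-step algorithm of [2] keeps its Newton decrement $\delta$ at most $2-\sqrt3$, including while $\mu$ is being lowered. The excess of its barrier function over the minimum is then at most $(-\delta-\ln(1-\delta))\mu<\mu$ by [17, Theorem 4.1.13]. Minimizing over any remaining variables $u_k$ only lowers this excess. The algorithm thus traces a $1$-trajectory with $\mathcal O(\sqrt{Kn}\ln(\mu^0/\epsilon))$ steps of degree one.

**Theorem 3.** *Let $K,n,L,d$ be positive integers, and let $\beta\ge1$ and $0\le\tau\le n-1$. Assume that*

$$Kn\ge2^{20}\beta d^2\qquad\text{and}\qquad4L\log_2(Kn)\le\min\{K,n\}.$$

*Then there are an instance of (6) with rational data and numbers $\mu^0,\epsilon>0$ with $\mu^0/\epsilon=4^{L+5}$ such that every $\beta$-trajectory from $\mu^0$ to $\epsilon$ needs at least*

$$\frac{L}{2^{10}d}\sqrt{\frac{Kn}\beta}=\Omega\left(\frac1d\sqrt{\frac{Kn}\beta}\,\ln\frac{\mu^0}\epsilon\right)$$

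*steps of degree $d$.*

**Proof:** See Appendix A. □

For $\beta=d=1$, this matches [2, Theorem 3] simultaneously in the number of scenarios, the rank and the accuracy. Within a fixed neighborhood, adaptive step sizes, predictors of fixed degree and the optimal barrier $\ell_{n-1}$ can therefore gain only a constant factor in the worst case.

The dependence on $\beta$ is sharp as well, by a standard estimate. Put $\theta=1/\mu$ and $\phi(\theta)=\theta\min\eta(\cdot,1/\theta)$. Since the total barrier parameter is at most $N$, we have $0\le-\phi''(\theta)\le N/\theta^2$. At $\theta'\ge\theta$, the central point for $\theta$ has normalized excess at most

$$\phi(\theta)+(\theta'-\theta)\phi'(\theta)-\phi(\theta')\le\tfrac12N(\theta'/\theta-1)^2.$$

Hence one line segment suffices for each increase of $\theta$ by the factor $1+\sqrt{\beta/N}$.

## 6. Conclusions

We have shown that two-stage uniform facility location with a relocation price is a flow problem for up to three random facilities per scenario, and encodes bounded linear programming with four. For polynomially bounded integer data, the first case is solvable in almost linear time. In the second, any faster high-accuracy algorithm for sparse inputs would apply to general sparse linear programs. We have also shown that the short-step bound of [2] is optimal up to a constant factor for path-following in a fixed neighborhood, within the range of Theorem 3.

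Theorem 3 has two further restrictions. It uses large coordinates and unequal weights, and it concerns only the barriers $\ell_\tau$. It also gives no bound for the long-step algorithm of [2], whose iterates may have $\beta$ of order $N$. It would be interesting to know whether unweighted instances with bounded coordinates attain the same bound.

## Appendix A: Complexity proofs

In this appendix, we prove Theorem 3. Sub-appendix A.1 builds a linear program whose central path oscillates, and Sub-appendix A.2 realizes it with facilities. Driving a Klee–Minty system with many repeated constraints is the idea of [6], and our chains with unit coefficients are in the spirit of Zadeh's networks [19]. To lose only a constant factor, we choose costs that make the errors along a chain summable, and we use a separate chain for each scale.

### A.1. An auxiliary linear program

Let $H=2^h$ be the largest power of two with $2^{16}\beta H^2\le Kn$. The hypotheses give

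$$H>2^{-9}\sqrt{Kn/\beta}\ge2d,\qquad Lh\le\tfrac18\min\{K,n\},\qquad K,n\ge80.$$

Put $P\triangleq\lfloor(K-3Lh)/2\rfloor$, $m\triangleq n-1-Lh$ and $N_0\triangleq2Pm$. Then

$$N_0\ge(\tfrac58K-1)(\tfrac78n-1)\ge\tfrac12Kn\ge2^{15}\beta H^2.\tag{7}$$

Name the coordinates of $x$ as $t$, $w_1,\dots,w_m$, and $z_{j,i}$ for $1\le j\le L$ and $0\le i<h$. Define

$$z_{j,h}\triangleq t-3\cdot2^jH,\qquad s_{j,i}^\pm\triangleq z_{j,i}+2^{j+i}\mp z_{j,i+1}.$$

The *slacks* are the functions $s_{j,i}^\pm$, together with $P$ copies of each function $t\pm w_l$. Let $\mathcal D$ be the nonempty open set on which all slacks are positive.

Let $G_i\triangleq4\cdot2^i-3(3/2)^i$ and $F_i\triangleq G_i-G_{i-1}$. Then

$$G_{-1}=0,\qquad F_i-G_{i-1}=(3/2)^i,\qquad G_{h-1}\le2H.$$

On $\mathcal D$, define

$$
\begin{aligned}
c^{\mathsf T}x&\triangleq Ht+\sum_{j=1}^L2^j\Big(G_{h-1}t+\sum_{i=0}^{h-1}F_iz_{j,i}\Big),\\
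\bar\eta(x,\mu)&\triangleq c^{\mathsf T}x-\mu P\sum_{l=1}^m\ln(t^2-w_l^2)-\mu\sum_{j,i}\ln(s_{j,i}^+s_{j,i}^-).
\end{aligned}
$$

Up to a constant, $c^{\mathsf T}x$ is a combination of all the slacks with positive coefficients. The slacks also determine $x$. Hence $\bar\eta(\cdot,\mu)$ has a unique minimizer $x^\star$, which depends continuously on $\mu$. By symmetry, $w^\star=0$. Put

$$\bar{\mathcal N}(\mu)\triangleq\{x\in\mathcal D:\bar\eta(x,\mu)\le\bar\eta(x^\star,\mu)+2\beta\mu\}.$$

**Lemma 6.** *Every $x\in\bar{\mathcal N}(\mu)$ satisfies*

$$\tfrac12Ht\le N_0\mu\le4Ht+32t^2,\tag{8}$$

$$\sum_{i=0}^{h-1}\min\{s_{j,i}^+,s_{j,i}^-\}\le36\beta\mu\,2^{-j},\qquad j=1,\dots,L.\tag{9}$$

**Proof** We first study $x^\star$. Fix $j$, and put $y_i^\pm\triangleq\mu/s_{j,i}^\pm(x^\star)$ and $y_{-1}^\pm\triangleq0$. Stationarity in $z_{j,i}$ reads

$$y_i^++y_i^-=2^jF_i+y_{i-1}^+-y_{i-1}^-.\tag{10}$$

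By induction, $y_i^++y_i^-\le2^jG_i$. Substituting this back into (10) gives $y_i^++y_i^-\ge2^j(3/2)^i$. Therefore

$$\min\{s_{j,i}^+(x^\star),s_{j,i}^-(x^\star)\}\le2(2/3)^i\mu\,2^{-j}.\tag{11}$$

Let $\varphi_j\triangleq2^jG_{h-1}+y_{h-1}^+-y_{h-1}^-$, so that $0\le\varphi_j\le2^{j+2}H$. Summing (10) over $i$ shows that

$$\varphi_j=2y_{h-1}^++2\sum_{i=0}^{h-2}y_i^-.\tag{12}$$

Suppose that $t^\star\le2^{j+1}H$. Then $z_{j,h}^\star\le-2^{j+h}$, and positivity of the slacks gives $z_{j,i}^\star>2^{j+i}$ for $i=h-1,\dots,0$. So the slack belonging to the term with index $i$ in (12) exceeds $2^{j+i+2}$. In this case $\varphi_j\le\mu2^{-j}$.

Stationarity in $t$ reads $N_0\mu/t^\star=H+\sum_j\varphi_j$. The indices with $2^{j+1}H<t^\star$ contribute at most $4t^\star$ to the sum. The others contribute at most $4H\mu/t^\star$. Since $N_0\ge8H$, we obtain

$$Ht^\star\le N_0\mu\le2Ht^\star+8(t^\star)^2.\tag{13}$$

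Now let $x\in\bar{\mathcal N}(\mu)$, and let $\psi(\theta)\triangleq\theta-1-\ln\theta\ge0$. Stationarity of $x^\star$ gives

$$\sum_{\text{slacks }s}\psi\left(\frac{s(x)}{s(x^\star)}\right)=\frac{\bar\eta(x,\mu)-\bar\eta(x^\star,\mu)}\mu\le2\beta.$$

Because $\psi(\theta)\ge\theta/2-1$, every ratio in this sum is at most $6\beta$. With (11), this proves (9).

By convexity of $\psi$, the slacks $t\pm w_l$ contribute at least $N_0\psi(t/t^\star)$. Then (7) forces $t^\star/2\le t\le2t^\star$, and (8) follows from (13). □

**Lemma 7.** *Let $x\in\bar{\mathcal N}(\mu)$ have $t=2^j(4H-2q)$, where $1\le j\le L$ and $q\in\{0,\dots,H\}$. Then $(-1)^qz_{j,0}>0$.*

**Proof** By definition,

$$z_{j,i}=|z_{j,i+1}|-2^{j+i}+\min\{s_{j,i}^+,s_{j,i}^-\},\qquad z_{j,h}=2^j(2^h-2q).$$

First omit the slack terms. For $0\le p\le2^{i+1}$, the recursion then sends $2^j(2^{i+1}-2p)$ to $2^j(2^i-2p')$, where $p'=\min\{p,2^{i+1}-p\}$. The number $p'$ lies in $[0,2^i]$ and has the parity of $p$. So the recursion ends at $(-1)^q2^j$.

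The absolute value is $1$-Lipschitz. Restoring the slack terms thus changes the result by at most the sum in (9). Since $t\le2^{j+2}H$, inequality (8) gives

$$N_0\mu\le520\cdot4^jH^2.\tag{14}$$

By (7) and (9), the change is at most $36\cdot520\cdot2^{-15}\cdot2^j<2^j$. □

### A.2. Realization by facilities

Fix $\epsilon\triangleq H^2/N_0$ and $\mu^0\triangleq4^{L+5}\epsilon$.

**Lemma 8.** *There is an instance of (6) with rational data such that $\mathcal N_\beta(\mu)\subseteq\bar{\mathcal N}(\mu)$ for all $\mu\in[\epsilon,\mu^0]$.*

**Proof** A *group* is a list $(g;g_1,\dots,g_p)$ of functions of the form $\sigma x_l+e$, with $\sigma=\pm1$ and $e\in\mathbb Z$, that use different coordinates $l$. We call $g$ its head and the differences $g-g_i$ its slacks.

Let $R$ be a large integer. To a group we assign the facility $a$ with $a_l=-\sigma(R+e)$ for each member $\sigma x_l+e$, and with all other coordinates zero. Give the weight $R$ to each of the following groups:

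- $(z_{j,i}+2^{j+i};\,z_{j,i+1})$ and $(z_{j,i}+2^{j+i};\,-z_{j,i+1})$, for all $j$ and all $i<h$;
- $P$ copies of $(t;w_1,\dots,w_m)$ and $P$ copies of $(t;-w_1,\dots,-w_m)$.

Their slacks are exactly those of Sub-appendix A.1.

Their heads use $1+Lh$ coordinates. If $x_l$ occurs in $n_l>0$ of these heads, add the group whose only member is $-x_l$, with weight $n_lR-c_l$. The weighted sum of all heads is now $c^{\mathsf T}x$ plus a constant. The number of facilities is $2P+3Lh+1$, which is $K$ or $K+1$. If it is $K$, split one of the one-member groups into two copies of half the weight. All weights tend to infinity with $R$.

By the proof of Lemma 6, the ratios $s(x)/s(x^\star)$ on $\bar{\mathcal N}(\mu)$ stay in a fixed compact subset of $(0,\infty)$. So the sets $\bar{\mathcal N}(\mu)$ with $\mu\in[\epsilon,\mu^0]$ lie in one compact set $\mathcal C\subset\mathcal D$. The estimates below are uniform on $\mathcal C\times[\epsilon,\mu^0]$ as $R\to\infty$.

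Consider a facility $a$ with head $g$ and weight $\xi$. For large $R$ we have $\|x-a\|=R+g(x)$. Write $u=R+g(x)+v$ with $v>0$. Each of the $2n$ factors $u\pm(x_l-a_l)$ is at least $v$, and $\tau\ge0$. Stationarity in $u$ therefore shows that the minimizing $v$ lies in $(0,2n\mu/\xi]$, so it tends to zero.

On this range, one factor equals $v$, and each slack $s$ of the group gives a factor $v+s(x)$. Each other factor, and $u$ itself, is $R+\mathcal O(1)$ or $2R+\mathcal O(1)$. Hence

$$\xi u+\mu\,\ell_\tau(u;x-a)=\xi g(x)-\mu\sum_s\ln s(x)+(\xi v-\mu\ln v)+C+o(1),$$

where $C$ does not depend on $x$ or $v$. Minimize over $v$ and sum over the facilities. For large $R$ we obtain a function $C(\mu)$ such that

$$|\eta(x,\mu)-\bar\eta(x,\mu)-C(\mu)|\le\mu/3\qquad\text{on }\mathcal C\times[\epsilon,\mu^0].$$

On the boundary of $\bar{\mathcal N}(\mu)$, it follows that

$$\eta(x,\mu)-\eta(x^\star,\mu)\ge(2\beta-\tfrac23)\mu>\beta\mu.$$

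By convexity of $\eta(\cdot,\mu)$, the same inequality holds outside $\bar{\mathcal N}(\mu)$. No such point lies in $\mathcal N_\beta(\mu)$. □

**Proof of Theorem 3.** Take the instance of Lemma 8 and a $\beta$-trajectory with $M$ steps of degree $d$. Restrict it to an interval on which $\mu$ starts at $\mu^0$, ends at $\epsilon$ and stays between them. On this interval, $x(s)\in\bar{\mathcal N}(\mu(s))$.

At the start, $t>2^{L+2}H$, since otherwise (14) would hold with $j=L$ and contradict $N_0\mu^0=1024\cdot4^LH^2$. At the end, $t\le2H$ by (8). So $t$ takes every value $2^j(4H-2q)$ with $1\le j\le L$ and $0\le q\le H$. Its first visits to these values occur in decreasing order of the value.

Let $I_j$ be the interval between the first visits to $2^{j+2}H$ and to $2^{j+1}H$. By Lemma 7, $z_{j,0}$ has alternating strict signs at $H+1$ successive points of $I_j$. Its zero set in $I_j$ thus has at least $H$ components. On one step, this zero set has at most $d$ components. So at least $H/d$ steps meet the interior of $I_j$.

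The $L$ intervals are consecutive, and adding these counts overcounts by at most $L-1$. Since $H>2d$,

$$M\ge L\Big(\frac Hd-1\Big)\ge\frac{LH}{2d}\ge\frac L{2^{10}d}\sqrt{\frac{Kn}\beta}.$$

Finally, $\ln(\mu^0/\epsilon)=(L+5)\ln4\le9L$. □
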